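# A Short Proof of the Large Deviation Bound for Mirror Descent with Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the large deviation bound of Bayandina, Gasnikov, Gasnikova, and Matsievskii for stochastic mirror descent with a functional constraint. The problem is convex, the domain has finite Bregman diameter, the constraint values are exact, and the stochastic subgradients are unbiased. The proof uses a Taylor estimate for one step and Markov's inequality; no noise martingale is introduced, and no concentration theorem is invoked. Only the second moments of the stochastic subgradients need to be bounded. The published iteration bound is recovered for all failure probabilities $\sigma\le0.9$, and some restriction on $\sigma$ is necessary. The bound in expectation that accompanies the original result is shown to be false as stated, and corrected versions are proved.

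**Keywords:** mirror descent, switching subgradient method, functional constraints, large deviations, Lyapunov function.

## 1. INTRODUCTION

In [1], it was proposed to solve constrained convex problems by switching between subgradients of the objective and of the constraint. The mirror descent form of this method goes back to [2], and a stochastic version was studied in [3]. The main theorem of Bayandina, Gasnikov, Gasnikova, and Matsievskii [4, Theorem 1] states that, for bounded stochastic subgradients on a bounded set, this version attains accuracy $\varepsilon$ with probability $1-\sigma$ in $O(\varepsilon^{-2}\ln(1/\sigma))$ steps. Related bounds were obtained in [5–7].

The proof in [4] is the shortest earlier one known to us. It splits each stochastic subgradient into its mean and a noise term, collects the noise into a martingale, bounds the increments, and applies the Azuma–Hoeffding inequality. We work directly with the Bregman distance to the solution. Its increments are bounded by the size of the domain, whatever the oracle returns, so its exponential can be estimated by Taylor's formula. This removes the noise decomposition and the concentration theorem. It also removes the need for bounded stochastic subgradients: bounded second moments suffice.

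The printed statement of [4, Theorem 1] needs two corrections. First, its large deviation part fails for $\sigma$ close to 1. We prove it for $\sigma\le0.9$, whereas the calculation in [4] needs $\sigma<e^{-2/9}\approx0.80$ in the worst case. Second, its part on expectations, which is quoted from [3], is false. We give counterexamples and prove corrected statements.

Section 2 describes the method, proves the large deviation bound, and then treats expectations. Section 3 derives the deterministic primal–dual property in the same notation. Section 4 contains the comparison with earlier proofs and the counterexamples.

## 2. MIRROR DESCENT FOR CONVEX PROBLEMS WITH A FUNCTIONAL CONSTRAINT

Let $f$ and $g$ be convex functions on a convex compact set $Q\subset\mathbb R^n$, and let $x_*$ solve the problem

$$f(x)\to\min_{g(x)\le0,\ x\in Q}.\tag{1}$$

Write $f_*=f(x_*)$. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$ and a differentiable function $d$ that is 1-strongly convex on $Q$ in this norm. Put

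$$V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\tfrac12\|y-x\|^2,$$

$$x^1=\arg\min_{x\in Q}d(x),\qquad R^2=V_{x^1}(x_*),\qquad \bar R^2=\max_{x,y\in Q}V_x(y).$$

We assume that $0<\bar R<\infty$.

Let $\xi^1,\xi^2,\dots$ be independent random variables. For every $x\in Q$, the value $g(x)$ is available exactly, and the stochastic subgradients satisfy

$$E\,\nabla_xf(x,\xi^k)\in\partial f(x),\qquad E\,\nabla_xg(x,\xi^k)\in\partial g(x),\tag{2}$$

$$E\|\nabla_xf(x,\xi^k)\|_*^2\le M_f^2,\qquad E\|\nabla_xg(x,\xi^k)\|_*^2\le M_g^2.\tag{3}$$

The large deviation bound in [4] assumes more, namely that (3) holds without the expectation signs.

Given $\varepsilon_g>0$, put $h=\varepsilon_g/M_g$ and $\varepsilon_f=M_fh$. The method makes $N\ge1$ steps

$$x^{k+1}=\arg\min_{y\in Q}\{h\langle v^k,y\rangle+V_{x^k}(y)\},\qquad
v^k=\begin{cases}\nabla_xf(x^k,\xi^k)/M_f,& g(x^k)\le\varepsilon_g,\\ \nabla_xg(x^k,\xi^k)/M_g,& g(x^k)>\varepsilon_g.\end{cases}\tag{4}$$

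This is exactly the method of [4], whose step sizes are $h_f=h/M_f$ and $h_g=h/M_g$. Let $I$ and $J$ be the sets of indices $k\le N$ at which the first and the second case occur, respectively, and let $N_I=|I|$. The output is

$$\bar x^N=\frac1{N_I}\sum_{k\in I}x^k,$$

with $\bar x^N=x^1$ if $I$ is empty. A run is successful if

$$N_I\ge1,\qquad f(\bar x^N)-f_*\le\varepsilon_f,\qquad g(\bar x^N)\le\varepsilon_g.\tag{5}$$

By the convexity of $g$, the first of these inequalities implies the third.

**Theorem 1.** *Assume (2) and (3), and let $0<\sigma<1$. Then (5) holds with probability at least $1-\sigma$ whenever*

$$N\ge\frac{M_g^2}{\varepsilon_g^2}\Big(5R^2+30\bar R^2\ln\frac1\sigma\Big).\tag{6}$$

*In particular, for $\sigma\le0.9$, the following condition of [4] is sufficient:*

$$N\ge\frac{81M_g^2\bar R^2}{\varepsilon_g^2}\ln\frac1\sigma.\tag{7}$$

**Proof.** Put $r_k=(f(x^k)-f_*)/M_f$ for $k\in I$ and $r_k=g(x^k)/M_g$ for $k\in J$. If (5) fails, then $\sum_{k\le N}r_k>Nh$. Indeed, $r_k>h$ on $J$, and, if $I$ is nonempty, the mean of $r_k$ over $I$ is at least $(f(\bar x^N)-f_*)/M_f>h$.

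Let $E_k$ denote expectation conditional on $\xi^1,\dots,\xi^{k-1}$; these variables determine $x^k$ and $r_k$. By (2), (3), and $g(x_*)\le0$,

$$E_k\langle v^k,x^k-x_*\rangle\ge r_k,\qquad E_k\|v^k\|_*^2\le1.\tag{8}$$

The optimality condition in (4) gives the usual mirror step inequality (cf. [8]): for $u\in Q$,

$$\begin{aligned}V_{x^{k+1}}(u)-V_{x^k}(u)&=\langle\nabla d(x^k)-\nabla d(x^{k+1}),u-x^{k+1}\rangle-V_{x^k}(x^{k+1})\\
&\le h\langle v^k,u-x^{k+1}\rangle-\tfrac12\|x^{k+1}-x^k\|^2\\
&\le h\langle v^k,u-x^k\rangle+\tfrac12h^2\|v^k\|_*^2.\end{aligned}\tag{9}$$

Put $\gamma=1/(6\bar R^2)$ and $U_k=\gamma V_{x^k}(x_*)\in[0,\tfrac16]$. For a fixed $k$, let

$$a=\gamma h\langle v^k,x_*-x^k\rangle,\qquad b=\tfrac12\gamma h^2\|v^k\|_*^2,\qquad s=\min\{a,\tfrac16\}.$$

The increment $U_{k+1}-U_k$ is at most $\frac16$ and, by (9), at most $a+b$. Hence it is at most $s+b$. Also, $s^2\le a^2\le\frac23b$, because $\|x^k-x_*\|^2\le2\bar R^2$. On $(-\infty,\frac16]$, the first two derivatives of the exponential are at most $e^{1/6}\le\frac65$. Therefore,

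$$e^{U_{k+1}-U_k}\le e^s+\tfrac65b\le1+s+\tfrac35s^2+\tfrac65b\le1+a+\tfrac85b.\tag{10}$$

By (8) and $1+z\le e^z$, it follows that $E_ke^{U_{k+1}}\le e^{U_k-\gamma h(r_k-4h/5)}$. Iterating this inequality and using $U_{N+1}\ge0$, we obtain

$$E\exp\Big(\gamma h\sum_{k\le N}\big(r_k-\tfrac45h\big)\Big)\le e^{U_1}=e^{\gamma R^2}.\tag{11}$$

If (5) fails, the exponent on the left exceeds $\gamma h^2N/5$. By Markov's inequality, this has probability at most $\exp(\gamma R^2-\gamma h^2N/5)$, which is at most $\sigma$ under (6). Finally, (7) implies (6) for $\sigma\le0.9$, since $R\le\bar R$ and $51\ln(1/\sigma)\ge5$. ∎

We turn to expectations. Put $N_0=2M_g^2R^2/\varepsilon_g^2$. The first part of [4, Theorem 1] asserts that (2), (3), and $N>N_0$ imply

$$P(N_I\ge1)\ge\tfrac12,\qquad Ef(\bar x^N)-f_*\le\varepsilon_f.\tag{12}$$

Both inequalities can fail (Example 1 in Section 4). The first becomes true if $N_0$ is doubled. The second becomes true if the runs are weighted by $N_I$, or if the iteration bound is replaced by (14) below.

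**Theorem 2.** *Assume (2) and (3). If $N>N_0$, then*

$$P(N_I\ge1)\ge1-\frac{N_0}N,\qquad \frac{E[N_If(\bar x^N)]}{E[N_I]}-f_*\le\varepsilon_f.\tag{13}$$

*The unweighted bound $Ef(\bar x^N)-f_*\le\varepsilon_f$ holds whenever*

$$N\ge\frac{60M_g^2\bar R^2}{\varepsilon_g^2}\ln\frac{17M_g\bar R}{\varepsilon_g}.\tag{14}$$

**Proof.** By (8) and (9),

$$h(r_k-h/2)\le E_k\big[V_{x^k}(x_*)-V_{x^{k+1}}(x_*)\big].\tag{15}$$

Multiply (15) by the indicator of the event $\{1,\dots,k\}\subset J$, which is determined by $\xi^1,\dots,\xi^{k-1}$. Take expectations and sum over $k$. The right-hand side telescopes to at most $R^2$, and the left-hand side is at least $\frac12h^2N\,P(N_I=0)$. This proves the first inequality in (13); in particular, $E[N_I]>0$. Summing (15) without the indicators proves the second:

$$\frac1{M_f}E\big[N_I(f(\bar x^N)-f_*-\varepsilon_f)\big]\le E\sum_{k\le N}(r_k-h)\le\frac{R^2}h-\frac{Nh}2<0.$$

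Now assume (14). By (11), the event $\sum_kr_k>0.9Nh$ has probability at most

$$\frac65\exp\Big(-\frac{Nh^2}{60\bar R^2}\Big)\le\frac{6h}{85\bar R}.$$

Outside this event, $I$ is nonempty and $f(\bar x^N)-f_*\le0.9\varepsilon_f$, because $r_k>h$ on $J$. In all cases, $f(\bar x^N)-f_*\le\sqrt2\,\bar RM_f$, since (2) and (3) make $f$ Lipschitz with constant $M_f$. Hence $Ef(\bar x^N)-f_*\le(0.9+6\sqrt2/85)\,\varepsilon_f\le\varepsilon_f$. ∎

## 3. THE PRIMAL–DUAL PROPERTY

For completeness, we also derive [4, Theorem 2]. The argument in this section is that of [4, 5] (see also [9]) written in the notation above.

Let $g=\max_{1\le l\le m}g_l$, where the $g_l$ are convex, and let the oracle be deterministic. For $k\in J$, suppose that the method uses a subgradient of a function $g_{l(k)}$ with $g_{l(k)}(x^k)=g(x^k)$. Define

$$\varphi(\lambda)=\inf_{u\in Q}\Big\{f(u)+\sum_{l=1}^m\lambda_lg_l(u)\Big\},\qquad \lambda_l^N=\frac{M_f}{M_gN_I}\,\big|\{k\in J: l(k)=l\}\big|.$$

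**Theorem 3** ([4]). *In this deterministic setting, assume (2), (3), and $N>2M_g^2\bar R^2/\varepsilon_g^2$. Then*

$$N_I\ge1,\qquad f(\bar x^N)-\varphi(\lambda^N)\le\varepsilon_f,\qquad g(\bar x^N)\le\varepsilon_g.$$

**Proof.** Summing (9), we get $\sum_k\langle v^k,x^k-u\rangle\le\bar R^2/h+Nh/2<Nh$ for all $u\in Q$. For $u=x_*$, this gives $\sum_kr_k<Nh$, so (5) holds. For arbitrary $u$, the $k$th term is at least $(f(x^k)-f(u))/M_f$ on $I$ and at least $h-g_{l(k)}(u)/M_g$ on $J$. Thus,

$$\frac{N_I}{M_f}\Big(f(\bar x^N)-f(u)-\sum_{l=1}^m\lambda_l^Ng_l(u)\Big)<N_Ih.$$

It remains to take the supremum over $u$. ∎

## 4. CONCLUDING REMARKS

Remarks 1 and 2 compare the proof of Theorem 1 with earlier work.

**Remark 1.** The proofs in [4], [5, Section 4.2], and [6] first sum (9) and then apply a martingale concentration theorem to the accumulated noise. In [6], where the subgradients have light tails, a second tail estimate is needed for the sum of their squared norms. We retain inequality (9) and the convexity argument for the averaged point. The separate treatment of the noise is replaced by the single line (10), which handles the linear and quadratic terms together. Thus the proof of Theorem 1 is complete as written, whereas the earlier proofs also rely on the proof of a concentration theorem.

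The Azuma–Hoeffding argument cannot give Theorem 1, because under (3) the noise martingale need not have any exponential moment. The constant is also smaller. For $\sigma\le1/e$, condition (6) allows 35 in place of 81 in (7), compared with the value $(4+\sqrt{18})^2\approx68$ mentioned in [4].

**Remark 2.** Applying Markov's inequality to an exponential is the classical Bernstein–Chernoff device. The quadratic estimate of the exponential of a variable bounded above is familiar from Freedman's inequality [10]. Exponential Lyapunov functions were used in drift analysis by Hajek [11] and in stochastic approximation in [12]. The closest argument is that of Liu, Nguyen, Nguyen, Ene, and Nguyen [13]. They estimate a moment generating function containing Bregman distances for mirror descent without functional constraints, using sub-Gaussian noise and a sequence of weights; their domain may be unbounded.

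The observation added here is that, on a domain of finite Bregman diameter, the distance itself supplies the upper bound needed in Taylor's formula. Under a second moment assumption, logarithmic dependence on $1/\sigma$ is usually obtained by clipping the subgradients (e.g., see [14]). The bounds in [15] for unclipped mirror descent with polynomially tailed noise are polynomial in $1/\sigma$.

The following examples show that the corrections to [4, Theorem 1] are necessary. In both, the norm is Euclidean, $d(x)=\frac12\|x-x^1\|_2^2$, $M_f=M_g=\varepsilon_f=\varepsilon_g=1$, $x_*=0$, and $f_*=0$. A step of (4) is then the projection of $x^k-v^k$ onto $Q$.

**Example 1.** Both inequalities in (12) can fail even for bounded stochastic subgradients. Write $x=(t,y)\in\mathbb R\times\mathbb R^{100}$, and let $\mathbf 1\in\mathbb R^{100}$ be the vector of ones. Take

$$Q=[-2,2]^{101},\qquad f=0.8|t|,\qquad g=\|y\|_\infty,\qquad x^1=(2,\ 0.975\cdot\mathbf 1).$$

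Then $N_0=99.0625$, and we take $N=100$. The oracle for $f$ returns $(0.8\operatorname{sgn}t,\ \zeta\mathbf 1)$, where $\zeta=-0.03$ with probability $2/3$ and $\zeta=0.06$ otherwise. The oracle for $g$ returns $(0,\operatorname{sgn}(y_i)e_i)$ for an index $i$ maximizing $|y_i|$. Both oracles are unbiased and return vectors of norm at most 1.

We have $1\in I$, and $x^2=(1.2,\ 1.005\cdot\mathbf 1)$ with probability $2/3$. In that case, each later step lowers just one coordinate of $y$ from $1.005$ to $0.005$, so $I=\{1\}$. Since $f\ge0$,

$$Ef(\bar x^N)-f_*\ge\tfrac23\cdot1.6=\tfrac{16}{15}>\varepsilon_f.$$

The error in [3] is that the random number $N_I$ is taken outside an expectation.

Now replace $g$ by $\max\{0.8|t|,\|y\|_\infty\}$, using the oracle of the larger term. The same trajectory occurs with probability $2/3$, but now $1\in J$. Hence $P(N_I\ge1)\le1/3$.

For this second constraint, a run with $N=1$ always fails, although (7) permits $N=1$ when $\sigma$ is close to 1. Thus (7) requires a restriction on $\sigma$. At equality in (7), the calculation in [4] needs $\ln(1/\sigma)>2R^2/(9\bar R^2)$, while (6) needs only $\ln(1/\sigma)\ge5R^2/(51\bar R^2)$.

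**Example 2.** Under (2) and (3), the logarithm in (14) cannot be removed. For $T\ge2$ and $x=(t,y)\in\mathbb R^2$, take

$$Q=[-2T,2T]^2,\qquad f=0.8|t|,\qquad g=|y|/T,\qquad x^1=(T,T).$$

Then $R=T$ and $\bar R=4T$. The oracle for $f$ returns $(0.8\operatorname{sgn}t,\pm0.6)$ with equiprobable signs. The oracle for $g$ returns $(0,T\operatorname{sgn}y)$ with probability $T^{-2}$ and zero otherwise. Conditions (2) and (3) hold, and $1\in I$.

With probability $1/2$, the first step leads to $y=T+0.6$, where $g>1$. The method then stays at this point until the end with probability at least $(1-T^{-2})^N\ge e^{-2N/T^2}$, in which case $\bar x^N=x^1$. Therefore,

$$Ef(\bar x^N)-f_*\ge0.4\,Te^{-2N/T^2}>\varepsilon_f\qquad\text{for}\quad N<\tfrac12T^2\ln(0.4\,T).$$

Letting $T\to\infty$, we see that no constant multiple of $N_0$ guarantees the second inequality in (12), and that (14) has the correct worst-case order for method (4).
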